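# The Least Leader Mass for Approximate Density Control under Short-Range Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much leader mass is needed to hold non-interacting, diffusing followers near a smooth, positive, non-uniform density on the $d$-dimensional torus. The leaders repel the followers through an exponential kernel of range $L$ and may move at any speed. Leaders at rest need a mass at least of order $L^{-d-1}$, and so does every strategy that converges exactly. We show that moving leaders need far less if a small, fixed $\mathcal L^1$ error is allowed and $L\to0$. On the circle, the least mass has order $1/(L\sqrt{\log(1/L)})$, with constants independent of the target. For $d\ge3$ it has order $L^{1-d}$ times an explicit functional of the target. In the plane it lies between the orders $1/L$ and $\log(1/L)/L$. The lower bounds cover all leader motions in the continuum model, and the upper bounds use periodic open-loop motions.

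## I. Introduction

A basic question in shepherding is how many controllable agents are needed to organize a crowd. Maffettone, Boldini, Porfiri and di Bernardo [1] made it precise for Brownian followers repelled by a density of leaders. On the circle, they computed the least leader mass for which a desired follower density is a steady state. For diffusivity $D$ and a short interaction range $L$, this mass has order $D/L^2$.

Leaders, however, need not stand still, and applications tolerate small errors. Neither freedom changes the exponent by itself. We prove that together they do. Write $\ell=\log(1/L)$. For a smooth, positive, non-uniform target $\bar\rho$ and unconstrained leader speed, the required mass, divided by $D$, has the following order as $L\to0$.

| Dimension | Leaders at rest, or exact convergence | Arbitrary motion, small fixed $\mathcal L^1$ error |
|---|---|---|
| $d=1$ | at least $L^{-2}$ | $L^{-1}\ell^{-1/2}$ |
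| $d=2$ | at least $L^{-3}$ | between $L^{-1}$ and $L^{-1}\ell$ |
| $d\ge3$ | at least $L^{-d-1}$ | $L^{1-d}\int(\Delta\bar\rho)_+/\bar\rho$ |

### A. Related work and main contributions

The framework of [1] has been applied to shepherding [2] and extended in several directions, reviewed in [3]. The feasibility conditions that we know in this literature concern steady states. Scaling laws for the number of herders were found in [4], by simulation and dimensional analysis, for a particular feedback rule.

For followers without diffusion, confinement by fast repelling agents is studied in [5]–[7]. We borrow two ideas from those works: a fast agent can imitate a fence, and the divergence of the kernel limits the rate of compression. Transport by a traveling potential is a classical Brownian-motor effect [8]. Our strategy for $d\ge3$ resembles the collecting and driving of [9], and its limit is a diffusion with resetting [10]. Iterating homogenization over many scales is familiar from [11].

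Our contributions are the following. (*i*) On the circle, we prove an all-or-nothing law. Below one multiple of $D/(L\sqrt\ell)$ the followers become nearly uniform whatever the leaders do. Above another, every smooth positive target can be held approximately once $L$ is small. (*ii*) For $d\ge3$, we determine the least mass at small tolerance up to a factor depending only on $d$. (*iii*) For $d=2$, we determine its exponent but leave a logarithmic gap. (*iv*) We realize the upper bounds with any finite number of leaders.

## II. Mathematical preliminaries

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, let $|x|$ be the distance to the origin, and let $\omega$ be the area of the unit sphere in $\mathbb R^d$. We assume $L\le1/e$. Constants $c,C>0$ never depend on $L$.

We write $G_t$ for the heat semigroup $e^{t\Delta}$ and for its kernel. For $n\ge1$,
$$\|\nabla^nG_t\|_1\le Ct^{-n/2}e^{-t/2},\qquad \|\nabla^nG_t\|_\infty\le Ct^{-(n+d)/2}e^{-t/2}.\tag{1}$$
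For a bounded measurable drift $v$, let $S(t)$ be the solution operator of $\rho_t+\nabla\cdot(\rho v)=\Delta\rho$. It satisfies
$$S(t)g=G_tg-\int_0^t\nabla\cdot G_{t-s}\big(v(s)S(s)g\big)\,ds.\tag{2}$$
It is a Markov operator: it preserves positivity and mass, and hence contracts $\mathcal L^1$. In particular,
$$\|S(t)g-g\|_1\le\int_0^t\|\Delta g-\nabla\cdot(v(s)g)\|_1\,ds.\tag{3}$$
By Aronson's bounds [12], the kernel of $S(t)$, $t>0$, lies between two positive constants depending only on $t$, $d$ and $\|v\|_\infty$.

**Definition 1 (Wasserstein norm).** For $g$ of zero mass, let $\|g\|_W=\sup\{\langle g,\phi\rangle:\|\nabla\phi\|_\infty\le1\}$.

By (1), $\|G_tg\|_1\le Ct^{-1/2}\|g\|_W$.

**Lemma 1 (Doeblin).** Let $Q$ be a product of Markov operators, one of which has a kernel at least $\kappa/|\Omega|>0$. Then $Q^ng$ converges to the same density $g_*$ for every probability density $g$, and $\|g_*-g\|_1\le\|Qg-g\|_1/\kappa$.

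*Proof.* $Q$ contracts functions of zero mass by the factor $1-\kappa$. ∎

**Lemma 2 (Continuity in the drift).** If $v_n\to v$ weakly-$*$ in $\mathcal L^\infty((0,t_0)\times\Omega)$, the solutions with a given initial density converge in $C([0,t_0];\mathcal L^1)$.

*Proof.* The fluxes $v_n\rho_n$ are bounded in $\mathcal L^1(\Omega)$, uniformly in time. By (1) and (2), the solutions are relatively compact. Every limit solves (2), whose solution is unique. ∎

We also use that $S(t)\delta_x$ is the law of $X_t=W_t+Y_t$. Here $W$ is a Brownian motion with generator $\Delta$ started at $x$, and $Y_t=\int_0^tv(s,X_s)\,ds$. Gaussian tails and a union bound over a time grid of mesh $L^5$ show that, for small $L$, with probability at least $1-L^{d+2}$,
$$|W_t-W_s|\le C\sqrt{\ell|t-s|}+L^2\quad\text{for all }s,t\in[0,1].\tag{4}$$

## III. Model

We normalize the followers' density $\rho$ to unit mass. As in [1], it obeys
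$$\rho_t+\nabla\cdot(\rho v)=D\Delta\rho,\qquad v=f*\mu_t,\tag{5}$$
where
$$f(x)=\sum_{n\in\mathbb Z^d}\hat f\Big(\frac{x+2\pi n}{L}\Big),\qquad \hat f(z)=\frac z{|z|}e^{-|z|}.$$
For $d=1$ this is the kernel of [1], and for $d\ge2$ it is the radial counterpart.

A *strategy* is a measurable family $(\mu_t)$ of nonnegative measures of mass $M$, describing the leaders. Every density feedback law produces a strategy along its trajectory. Conversely, Section IX realizes our strategies by smooth leader densities, or by point leaders.

Uniformly spread leaders generate no drift. Thus a strategy may use less than its full mass, and it may *pause*, setting $v=0$. After rescaling time only $M/D$ matters, so **all proofs take $D=1$**. Under the normalization $M<1$ of [1], our results describe the largest diffusivity that the leaders can handle.

## IV. Problem statement

Fix a smooth, strictly positive, non-uniform probability density $\bar\rho$.

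**Definition 2.** The mass $M$ is *$\varepsilon$-feasible* if some strategy and some initial density give
$$\limsup_{t\to\infty}\|\rho(t)-\bar\rho\|_1\le\varepsilon.\tag{6}$$
The infimum of these masses is $M_\varepsilon(L)$.

We fix $\varepsilon>0$ and let $L\to0$.

**Remark 1.** Half the $\mathcal L^1$ error is the fraction of misplaced followers. The objective in [1] is exact convergence in $\mathcal L^2$. Our strategies strongly compress a small fraction of the followers, and we claim no $\mathcal L^2$ bound for them.

## V. Feasibility analysis

We first show that neither motion nor tolerance alone changes the exponent.

**Proposition 1.** Suppose (6) holds, and either the leaders are at rest or $\varepsilon=0$. Then
$$M\ge\frac{D|\Omega|}{2\omega(d-1)!}\Big(\big\|\bar\rho-|\Omega|^{-1}\big\|_1-\varepsilon\Big)L^{-d-1}.$$

*Proof.* For leaders at rest, $v=-\nabla U$ with $U\ge0$ and $\int U=\omega(d-1)!\,ML^{d+1}$. The followers converge to the unique steady state $\rho_\infty=e^{-U}/\int e^{-U}\ge(1-U)/|\Omega|$. Hence $\|\rho_\infty-|\Omega|^{-1}\|_1\le2\int U/|\Omega|$, which gives the bound.

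If $\varepsilon=0$, average the weak form of (5) over $[0,t]$ and let $t\to\infty$. Since $v$ is bounded, $\bar\rho$ is a steady state for any weak limit point of $t^{-1}\int_0^t\mu_s\,ds$. The first case applies. ∎

**Theorem 1 (The circle).** Let $d=1$. There are absolute constants $c_1,C_1,C>0$ such that:

1. If $M\le c_1D/(L\sqrt\ell)$, then for every strategy and every initial density,
$$\limsup_{t\to\infty}\Big\|\rho(t)-\frac1{2\pi}\Big\|_1\le\frac C{\sqrt\ell}.$$
2. For every $\varepsilon>0$ there is $L_0(\bar\rho,\varepsilon)>0$ such that, if $L<L_0$ and $M\ge C_1D/(L\sqrt\ell)$, a periodic open-loop strategy achieves (6) from every initial density.

Consequently, for $0<\varepsilon<\|\bar\rho-1/2\pi\|_1$ and all sufficiently small $L$,
$$\frac{c_1D}{L\sqrt{\log(1/L)}}\le M_\varepsilon(L)\le\frac{C_1D}{L\sqrt{\log(1/L)}}.$$

*Proof of part 1.* Put $m=ML$ and
$$[g]=\sup_{x,y}\frac{|g(x)-g(y)|}{1+|x-y|/L}.$$
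The numbers $a=\limsup_{t\to\infty}\|\rho(t)\|_\infty$ and $b=\limsup_{t\to\infty}[\rho(t)]$ are finite by Aronson's bounds. The flux $v\rho$ is an average over $y$ of the functions $g=Mf(\cdot-y)\rho$. Since $\int f=0$,
$$\Big|\int g\Big|\le Cm[\rho],\qquad L\|g\|_\infty+\int\Big(1+\frac{|x-y|}L\Big)|g|\le Cm\|\rho\|_\infty.$$
For $s\le L^2$, we use $\|\partial_xG_sg\|_\infty\le Cm\|\rho\|_\infty/(L\sqrt s)$ and $[\,\cdot\,]\le2\|\cdot\|_\infty$. For $s\ge L^2$, (1) and the mean value theorem give
$$\|\partial_xG_sg\|_\infty\le Cm\big([\rho]s^{-1}+\|\rho\|_\infty Ls^{-3/2}\big)e^{-s/2},$$
$$[\partial_xG_sg]\le L\|\partial_x^2G_sg\|_\infty\le Cm\|\rho\|_\infty Ls^{-3/2}.$$
Insert these bounds in (2), started at time $1$, and let $t\to\infty$. This gives
$$b\le Cma,\qquad a\le\frac1{2\pi}+Cma+Cm\ell b.$$
If $m\le c_1/\sqrt\ell$ with $c_1$ small, then $a\le1$. Thus $\limsup_t\|v\rho\|_1\le Cm$, and (1) and (2) give $\limsup_t\|\rho-1/2\pi\|_1\le Cm$. ∎

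Part 2 is proved in Sections VI and VII.

### A. Example

For the von Mises target $\bar\rho\propto e^{\kappa\cos x}$, the steady-state threshold of [1] is $\pi D\kappa(1+L^{-2})$. For each fixed $\kappa$ and $\varepsilon>0$, the mass $C_1D/(L\sqrt\ell)$ suffices once $L$ is small. The concentration $\kappa$ affects only how small $L$ must be.

## VI. Control design

This section applies in every dimension. The mass $M=M(L)$ is given.

### A. From tracking to regulation

**Definition 3.** A continuous path of densities $\sigma:[0,t_0]\to\mathcal L^1$ is *trackable* if there are strategies whose solutions from $\sigma(0)$ satisfy $\sup_t\|\rho(t)-\sigma(t)\|_1\to0$ as $L\to0$.

By $\mathcal L^1$ contraction, concatenations and uniform limits of trackable paths are trackable. We will track a path that slowly undoes a little diffusion:
$$\sigma^\tau(t)=G_{\tau(1-t)}\bar\rho,\quad t\in[0,1],\qquad \sigma^\tau_t-\Delta\sigma^\tau=-(1+\tau)\Delta\sigma^\tau.\tag{7}$$
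This path is generated by the smooth drift $(1+\tau)\nabla\log\sigma^\tau$.

**Lemma 3.** Suppose $\sigma^\tau$ is trackable for all small $\tau>0$. Then, for each $\varepsilon>0$ and all small $L$, a periodic strategy achieves (6) from every initial density.

*Proof.* In each period, pause for time $\tau$ and then track $\sigma^\tau$. The period map satisfies $\|Q\bar\rho-\bar\rho\|_1=o(1)$. Because of the pause, Lemma 1 applies with $\kappa$ independent of $L$. So all solutions approach a periodic one that starts within $o(1)$ of $\bar\rho$. This solution stays within $\tau\|\Delta\bar\rho\|_1+o(1)$ of $\bar\rho$ throughout the period. Choose $\tau$ small, and then $L$. ∎

### B. Averaging short maneuvers

A *maneuver* is a bounded drift on a time interval $[0,T]$. Its *defect* is $A=S(T)-G_T$. The next lemma builds a trajectory from maneuvers whose defects are correct on average.

**Lemma 4 (Averaging).** Let $\sigma$ be a smooth path of densities on $[0,t_0]$. Along a family with $T\to0$, suppose that a random maneuver of duration $T$ is given for each $t$. Assume that, uniformly in $t$ and for a fixed $K$:

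- (a) $\mathbb E\|Ag\|_W\le KT\|g\|_1$ for all $g$, and $\|A\sigma(t)\|_W\le KT$ surely;
- (b) $T^{-1}\mathbb E\langle A\sigma(t),\phi\rangle\to\langle\sigma_t-\Delta\sigma,\phi\rangle$ for every smooth $\phi$;
- (c) $\sup_{s\le T}\|S(s)\sigma(t)-\sigma(t)\|_1\to0$, uniformly over realizations.

Then there are deterministic concatenations of these maneuvers and pauses whose solutions from $\sigma(0)$ converge to $\sigma$ in $C([0,t_0];\mathcal L^1)$.

*Proof.* Put $h=T+T^{3/2}$, $t_l=lh-T$, $\rho_j=\rho(jh)$, $\sigma_j=\sigma(jh)$ and $e_j=\rho_j-\sigma_j$. At time $jh$, draw an independent maneuver with defect $A_j$. Execute it only if $\|A_je_j\|_W\le KT$, and let $\chi_j$ indicate this event. Pause at all other times. Then
$$\rho_n=G_{nh}\sigma_0+\sum_{j<n}G_{t_{n-j}}\chi_jA_j\rho_j.\tag{8}$$
Whether $\chi_j$ is $0$ or $1$, (a) gives
$$\|\chi_jA_j\rho_j-A_j\sigma_j\|_W\le\|A_je_j\|_W,\qquad\|\chi_jA_j\rho_j\|_W\le2KT.\tag{9}$$
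Let $R_n=G_{nh}\sigma_0+\sum_{j<n}G_{t_{n-j}}A_j\sigma_j-\sigma_n$. Since $A_j$ is independent of $e_j$,
$$\mathbb E\|e_n\|_1\le\mathbb E\|R_n\|_1+CKT\sum_{j<n}t_{n-j}^{-1/2}\,\mathbb E\|e_j\|_1.\tag{10}$$

To estimate $R_n$, compare its sum with the integral in
$$\sigma_n=G_{nh}\sigma_0+\int_0^{nh}G_{nh-s}(\sigma_t-\Delta\sigma)(s)\,ds.$$
Time lags below $\delta$ contribute at most $C(\sqrt\delta+T^{1/4})$ in $\mathcal L^1$. The other summands are independent and have $\mathcal L^2$ norm at most $C_\delta T$, so their sum has variance at most $C_\delta T$. Their means approximate the integral by (b). Indeed, by (a), the convergence in (b) is uniform over the $C^1$-compact set of test functions $G_s(x-\cdot)$ with $\delta\le s\le t_0$. Thus $\max_n\mathbb E\|R_n\|_1\to0$.

For a large fixed $\nu$ and small $T$, we have $CKT\sum_{l\ge1}t_l^{-1/2}e^{-\nu lh}\le1/2$. Multiplying (10) by $e^{-\nu nh}$ and maximizing over $n$ gives $\max_n\mathbb E\|e_n\|_1\to0$.

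Restarting (8) at step $n'<n$ and using (9), we have surely
$$\|e_n\|_1\le\|e_{n'}\|_1+C\big(\sqrt{(n-n')h}+T^{1/4}\big).$$
Taking $n'h$ on a fine finite time grid shows that $\mathbb E\max_n\|e_n\|_1\to0$. Choose a realization for which the maximum is at most its mean. Condition (c) controls the intermediate times. ∎

**Definition 4 (Pump).** A family of maneuvers with $T\to0$ is a *pump of strength at least $F>0$* if:

- (P1) outside each fixed neighborhood of $0$, $v$ and $\nabla\cdot v$ are eventually uniformly bounded;
- (P2) $\int\|A\delta_x\|_W\,dx\le CT$;
- (P3) for some numbers $F_T\ge F$ and all smooth $g,\phi$, we have $T^{-1}\langle Ag,\phi\rangle-F_Tg(0)\partial_1\phi(0)\to0$.

Translations and signed permutations of the coordinates preserve (5). Hence leaders that can produce a pump can produce it at any site, along any coordinate direction.

**Corollary 1.** Let $\sigma$ be a smooth solution of $\sigma_t+\nabla\cdot(\sigma b)=\Delta\sigma$, with $b$ smooth and $\sum_i\|b_i(t)\|_1\le F$. Then copies of any pump of strength at least $F$ approximate $\sigma$ as in Lemma 4.

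*Proof.* Choose an axis $i$ and a site $y$ with sub-probability density $|b_i(t,y)|/F_T$, and orient the pump by the sign of $b_i(t,y)$. Pause with the remaining probability. The density is bounded, so (P2) gives (a). By (P2), the convergence in (P3) is uniform over $C^1$-compact sets of pairs $(g,\phi)$. Hence $T^{-1}\mathbb E\langle A\sigma,\phi\rangle\to\int\sigma b\cdot\nabla\phi$, which is (b).

For (c), take a smooth cutoff $\psi$ vanishing near $y$. By (3) and (P1),
$$\|S(s)\sigma-\sigma\|_1\le C_\psi T+2\|(1-\psi)\sigma\|_1,$$
and the last term can be made arbitrarily small. ∎

## VII. Multiscale control on the circle

Let $d=1$ and $m=ML=C_1/\sqrt\ell$. One displacement of the leaders produces a flux of order $m^2$. A pump leaves an excess of followers in front of it, and a later pump placed in that excess moves more mass. We arrange this gain at every scale. The strength $F$ then grows by about $F^2$ per unit of logarithmic time, and reaches order one after about $m^{-2}$ such units.

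### A. Composition of maneuvers

By (2), $A=-\partial_xJ$, where $J=\int_0^TG_{T-t}\,v(t)S(t)\,dt$. Let $J(x,x')$ be its kernel and let $w_T(x)=1+|x|/\sqrt T$. Define the *strength* and *size* of the maneuver by
$$F=\frac1T\iint J,\qquad K=\frac1T\iint w_T(x)\,|J(x,x')|\,w_T(x').$$
Thus $F\le K$. A family with $T\to0$, bounded size and strength at least $F_*>0$ satisfies (P2) and (P3), because
$$\langle Ag,\phi\rangle=\iint\phi'(x)J(x,x')g(x')=FTg(0)\phi'(0)+O(KT^{3/2}).$$

Put $k(t,x)=-\partial_xG_t(x)$, and let
$$k_0(t,x)=\frac{x}{4\sqrt\pi\,t^{3/2}}e^{-x^2/4t}$$
be its counterpart on $\mathbb R$. The following lemma is proved in the Appendix.

**Lemma 5.** There are $\gamma,C>0$ such that, for every $N\ge2$, some real numbers $z_0,\dots,z_{N-1}$ satisfy $|z_j|\le C\sqrt N$ and
$$\frac1N\sum_{i<j}k_0(j-i,z_j-z_i)\ge\gamma\log N-C.$$

Given a maneuver, an integer $N\ge2$ and $\theta>0$, put
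$$h=(1+\theta)T,\qquad T'=Nh,\qquad y_j=\sqrt h\,z_j,\qquad\vartheta=\theta^{-1}+\theta^{-2}.$$
The *composite maneuver* runs the copy translated by $y_j$ during $[jh,jh+T]$, for $0\le j<N$, and pauses otherwise. Its duration is $T'$.

**Lemma 6 (Amplification).** There are absolute constants $c,C$ such that, if $F>0$, $T'\le c$ and $K(\log N+\vartheta)\le c$, the composite has strength $F'$ and size $K'$ satisfying
$$(1+\theta)F'\ge F+\frac{\gamma F^2\log N}{1+\theta}-C\big(F^2+K^2\vartheta+KF^2\log^2N\big),\tag{11}$$
$$K'\le C\big(F+KN^{-1/2}+K^2\vartheta\big).\tag{12}$$

*Proof.* Write $w=w_{T'}$, $w_j=w_T(\cdot-y_j)$ and $t_l=lh-T$. We have $w\le Cw_j$, and $G_tw\le Cw$ for $t\le T'$. For such $t$ and any $g$,
$$\Big\|-\partial_xG_tg-\Big(\int g\Big)k(t,\cdot-y_j)\Big\|_\infty\le C\sqrt T\,t^{-3/2}\int w_j|g|,\tag{13}$$
$$\int w|G_tg|\le C\Big|\int g\Big|+C\sqrt{\frac T{t+T}}\int w_j|g|.\tag{14}$$
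Estimate (13) is the mean value theorem. For $t\le T$, (14) follows from $G_tw\le Cw_j$. For $t>T$, it follows from
$$\int w\,|G_t(\cdot-x)-G_t(\cdot-y_j)|\le C|x-y_j|/\sqrt t.$$
To see this last bound, differentiate the kernel when $|x-y_j|\le\sqrt t$, and use $G_tw\le Cw$ otherwise.

Since $t_l/T=l-1+l\theta$, we also have
$$\sum_{l=1}^N\frac T{t_l}\le C(\log N+\vartheta),\qquad \sum_{l\ge1}\Big[\Big(\frac T{t_l}\Big)^{3/2}+\Big(\frac T{t_l}\Big)^2\Big]+\sum_{i<j}\frac T{t_{j-i}\sqrt{i+1}}\le C\vartheta.\tag{15}$$

Let $J_j$ be the translate of $J$, let $S_j$ be the composite's solution operator at time $jh$, and set $Q_j=J_jS_j$. Then
$$S_j=G_{jh}+E_j,\qquad E_j=-\sum_{i<j}\partial_xG_{t_{j-i}}Q_i,\qquad J'=\sum_{j<N}G_{t_{N-j}}Q_j.$$
Define
$$p_j(x')=\int J_j(x,x')\,dx,\qquad q_j(x')=\int Q_j(x,x')\,dx,$$
$$\eta=\max_j\sup_x\int|E_j(x,x')|\,w(x')\,dx'<\infty.$$
We have $\int p_j=FT$ and $\int w_j|p_j|\le KT$.

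*Size.* The bound $S_jw\le(C+\eta)w_j$, and (14) applied to $p_j$, give
$$\iint w_j(x)|Q_j(x,x')|w(x')\le CKT(1+\eta),\qquad \int w|q_j|\le CT\Big(F+\frac K{\sqrt{j+1}}+K\eta\Big).\tag{16}$$
Apply (13) to $Q_i(\cdot,x')$, integrate against $w(x')$, and sum using (15). This yields
$$\eta\le C(F+K\eta)(\log N+\vartheta)+CK(1+\eta)\vartheta.$$
For small $c$, it follows that
$$\eta\le C(F\log N+K\vartheta)\le1.\tag{17}$$
Now apply (14) to $Q_j(\cdot,x')$ in the formula for $J'$. By (16), $K'\le C(F+KN^{-1/2}+K\eta)$. With (17) and $K\log N\le c$, this proves (12).

*Strength.* We have $\int q_j=FT+\int p_j\,E_j1=FT+O(KT\eta)$. By (13), (15) and (16),
$$E_j1=\sum_{i<j}\Big(\int q_i\Big)k(t_{j-i},\cdot-y_i)+O(K\vartheta).$$
Moreover, $\int p_j\,k(t,\cdot-y_i)=FT\,k(t,y_j-y_i)+O(KT^{3/2}t^{-3/2})$ and $|k|\le C/t$. Since $NhF'=\sum_j\int q_j$, we obtain
$$(1+\theta)F'=F+\frac{F^2T}N\sum_{i<j}k(t_{j-i},y_j-y_i)+O\big(K^2\vartheta+FK\eta(\log N+\vartheta)\big).$$
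By (17), the error is $O(K^2\vartheta+KF^2\log^2N)$. Finally, for $|x|\le\pi$,
$$|k(t_l,x)-k_0(lh,x)|\le C+CT/t_l^2,\qquad k_0(lh,\sqrt h\,z)=k_0(l,z)/h.$$
Replacing $k$ by $k_0$ therefore costs $O(F^2(1+\vartheta))$, and Lemma 5 gives (11). ∎

### B. A pump of fixed strength

**Lemma 7.** There are absolute constants $C_1,F_*>0$ such that leaders of mass $C_1/(L\sqrt\ell)$ produce a pump of strength at least $F_*$.

*Proof.* Place all leaders at $0$ for a time $L^2$, and then at $aL$ for a time $L^2$. Here $T=2L^2$ and $\|v\|_\infty\le Cm/L$. By (2), $S(t)w_T\le Cw_T$, so $K\le Cm$. Also, uniformly in $x$,
$$S(t)1=1-\int_0^t\partial_xG_{t-s}v(s)\,ds+O(m^2).$$
Insert this in $FT=\int_0^T\langle v,S(t)1\rangle\,dt$. With $\xi=nL$, the Fourier coefficients of $f$ are $\int fe^{-inx}=-2iL\xi/(1+\xi^2)$. Only the interaction between the two positions survives, and Parseval's identity gives
$$F=\frac{m^2}\pi\,L\!\!\sum_{\xi\in L\mathbb Z\setminus\{0\}}\!\frac{\sin a\xi}\xi\Big(\frac{1-e^{-\xi^2}}{1+\xi^2}\Big)^2+O(m^3).$$
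The Riemann sum converges to an integral that is positive for a small fixed $a>0$. Hence $cm^2\le F\le Cm^2$ for small $L$.

Apply Lemma 6 once, with $N=\lceil m^{-2}\rceil$ and $\theta$ a large constant. The resulting maneuver has
$$F\ge cm^2,\qquad K\le C_0F,\qquad K\le Cm^2,\qquad T\le L^{3/2}.$$
Here $C_0$ is absolute, and we take it to be at least three times the constant in (12).

While $F\le F_*$, apply Lemma 6 with $\theta=F^{1/3}$ and $N=\lceil e^{\alpha/F}\rceil$. Choose $\alpha>0$ small, and then $F_*$ small. Then $K(\log N+\vartheta)\le c$, and (11) and (12) give
$$F'\ge F\big(1+\gamma\alpha-C\alpha^2-CF^{1/3}\big)\ge(1+\gamma\alpha/2)F,$$
$$K'\le C_0F\le C_0F',\qquad\log(T'/T)\le2\alpha/F.$$
The strengths grow geometrically. The total increase of $\log T$ is therefore at most $C/m^2=C\ell/C_1^2$, which is below $\ell/2$ for large $C_1$. All durations stay below $L$, so every application of Lemma 6 is legitimate.

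The iteration ends with $F>F_*$ and $K\le C_0F_*$. The durations at least double at each step, so the active leaders remain within $C\sqrt L$ of the origin. This gives (P1). ∎

### C. Arbitrary targets

*Proof of Theorem 1, part 2.* Call $F$ *available* if every smooth solution generated by a smooth drift with $\sup_t\|b(t)\|_1\le F$ is trackable. By Lemma 7 and Corollary 1, $F_*$ is available. We show that if $F\ge F_*$ is available, then so is $F+c_0$, for an absolute $c_0>0$.

Let $\beta(x)=e^{-x^2/4}/\sqrt{4\pi}$. On $[0,1]\times\mathbb R$, take
$$b(t,x)=a\beta(x-t)+(F-a)R^{-1}\beta(x/R),\qquad0<a<F_*,$$
so that $\|b(t)\|_1=F$. Let $p$ be the bounded solution with drift $b$ and $p(0)=1$, and put $F^+=\int_0^1\!\int bp$.

As $R\to\infty$, $p$ converges uniformly to the solution $p^a$ with drift $a\beta(x-t)$. By Duhamel's formula, $p^a\to1$ at spatial infinity, and
$$p^a(t,x)=1+a\int_0^tk_0(t-s+1,x-s)\,ds+O(a^2).$$
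Consequently,
$$\lim_{R\to\infty}F^+=F+a^2\int_0^1\!\!\int_0^tk_0(t-s+2,t-s)\,ds\,dt+O(a^3).$$
The double integral is positive, and the remainder does not depend on $F$. Fix $a$ small, and then $R$ large, so that $F^+\ge F+c_0$.

Periodize the drift $T^{-1/2}b(t/T,x/\sqrt T)$ and call it $b_T$. It has $\mathcal L^1$ norm $F$ and satisfies (P1). In the variables $(t/T,x/\sqrt T)$ the drift is bounded. In these variables, $S(t)g$ is bounded and converges locally uniformly to $g(0)p$. Therefore
$$\int\|A\delta_x\|_W\,dx\le\int_0^T\langle b_T,S(t)1\rangle\,dt\le CT,$$
$$T^{-1}\langle Ag,\phi\rangle=T^{-1}\int_0^T\langle b_TS(t)g,G_{T-t}\phi'\rangle\,dt\to F^+g(0)\phi'(0).$$
Thus $(b_T)$ is a pump of strength at least $F+c_0$.

By Corollary 1, every smooth solution with drift norm at most $F+c_0$ is a uniform limit of finite concatenations of smooth solutions with drift norm at most $F$. These are trackable, and so is the limit.

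Every $F$ is therefore available. In particular the paths (7) are trackable, and Lemma 3 completes the proof. ∎

## VIII. Extension to higher dimensions

For $d\ge2$, define
$$H(\bar\rho)=\int_\Omega\frac{(\Delta\bar\rho)_+}{\bar\rho},\qquad \Lambda_0=\max_{s>0}\int_{\mathbb R^{d-1}}\hat f_1(s,y)\,dy,\qquad\Lambda_1=\omega\Big(\frac{d-1}e\Big)^{d-1}.$$
The constant $\Lambda_0$ is the largest normal velocity generated by a flat sheet of leaders of unit density when $L=1$. Since $\nabla\cdot\hat f=((d-1)/|z|-1)e^{-|z|}$, the divergence theorem gives $\Lambda_1=\int(\nabla\cdot\hat f)_+$.

**Theorem 2 (Higher dimensions).** Let $0<\varepsilon\le1$.

1. For $d\ge2$, there is $C=C(\bar\rho,d)$ such that
$$M_\varepsilon(L)\ge\frac D{\Lambda_1L^{d-1}}\Big(H(\bar\rho)-C(\sqrt\varepsilon+L)\Big).$$
2. For $d\ge3$,
$$\limsup_{L\to0}L^{d-1}M_\varepsilon(L)\le\frac{DH(\bar\rho)}{\Lambda_0}.$$
3. For $d=2$, there is an absolute $C_2$ such that $M_\varepsilon(L)\le C_2D\ell/L$ for $L<L_0(\bar\rho,\varepsilon)$.

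The upper bounds use periodic open-loop strategies that work from every initial density.

For $d=3$, we have $\Lambda_0=2\pi/e$ and $\Lambda_1=16\pi/e^2$. As $\varepsilon\to0$, the two bounds differ by the factor $8/e<3$.

### A. Feasibility analysis

*Proof of part 1.* Put $\lambda=ML^{d-1}$. We may assume $\Lambda_1\lambda\le H(\bar\rho)$. Every strategy satisfies
$$\|v\|_1\le C\lambda L,\qquad\int(\nabla\cdot v)_+=\tfrac12\|\nabla\cdot v\|_1\le\Lambda_1\lambda.\tag{18}$$
Suppose (6) holds. At a sufficiently late time, renamed $0$, start a second solution $\tilde\rho$ from $\bar\rho$ with the same drift. By contraction, $\|\tilde\rho(t)-\bar\rho\|_1\le3\varepsilon$ for all $t\ge0$.

Let $g=G_t\bar\rho$ and $e=(g-\tilde\rho)_+$. Then $0\le e\le g\le C$, however strongly $\tilde\rho$ concentrates. For smooth $v$, Kato's inequality gives
$$e_t+\nabla\cdot(ve)-\Delta e\le g(\nabla\cdot v)_++|v||\nabla g|.$$
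Test against $1/\bar\rho$, and use (18) and $g/\bar\rho\le1+Ct$:
$$\frac d{dt}\int\frac e{\bar\rho}\le C\int\frac e{\bar\rho}+(1+Ct)\Lambda_1\lambda+CL.$$
Hence, for $t\le1$,
$$\int\frac{e(t)}{\bar\rho}\le t(\Lambda_1\lambda+Ct+CL).$$
This estimate extends to every strategy by mollification and Lemma 2.

On the other hand, $g=\bar\rho+t\Delta\bar\rho+O(t^2)$, so the left side is at least $tH(\bar\rho)-Ct^2-C\varepsilon$. Take $t=\sqrt\varepsilon$. ∎

### B. Control design

Let $s_0$ attain the maximum defining $\Lambda_0$. A *cage* is a closed ball with center $c(t)$ and radius $R(t)L$, with the leaders spread uniformly on the concentric sphere of radius $(R(t)+s_0)L$. Put
$$V(R)=\frac{\Lambda_0M}{\omega R^{d-1}}.$$

**Lemma 8 (Cages).** For $0<\eta<1/2$ there are $R_0,C_\eta$ with the following property for small $L$. Suppose that, during a time at most $1$,
$$R_0\le R\le1/L,\qquad LV(R)\ge C_\eta\ell,\qquad|\dot c|+L|\dot R|\le(1-2\eta)V(R).$$
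Finitely many jumps are allowed if each new ball contains the old one. Then, outside an event of probability $L^{d+2}$, a follower that is ever in the cage remains within distance $L$ of it.

*Proof.* As $R\to\infty$, the rescaled sphere flattens to a sheet. By dominated convergence, there are $R_0$ and $\zeta\in(0,1)$ such that the inward drift is at least $(1-\eta)V(R)$ on the shell $RL\le|x-c|\le(R+\zeta)L$. The periodic images contribute only $O(Me^{-1/L})$.

Let $\xi=|X-c|-RL$. Its jumps are downward. By Itô's formula, while $0\le\xi\le\zeta L$ its drift is at most
$$-\eta V+\frac{d-1}{R_0L}\le-\frac{\eta C_\eta\ell}{2L}.$$
Its noise is the radial component of $dW$, which defines a one-dimensional Brownian motion. Suppose that this motion obeys (4). A passage from $0$ to $\zeta L$ in time $u$ would require
$$\zeta L\le C\sqrt{\ell u}+L^2-\frac{\eta C_\eta\ell u}{2L}\le\frac{CL}{\eta C_\eta}+L^2.$$
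This is impossible for large $C_\eta$. ∎

Call a path *good* if (4) and the conclusion of Lemma 8 hold. The other paths have probability at most $2L^{d+2}$. In both constructions below, the drift at distance $L\ell^2$ or more from all leaders is smaller than every power of $L$. We call such contributions *negligible*.

*Proof of Theorem 2, part 2.* Let $M=\lambda L^{1-d}$ with $\Lambda_0\lambda>H(\bar\rho)$. Choose $\eta$ and $H'$ such that
$$H(\bar\rho)<H'<(1-2\eta)\Lambda_0\lambda.$$
Put $r=L^{3/5}$ and $T=|B_r|/H'$, where $|B_r|$ is the volume of a ball of radius $r$. For $y,z\in\Omega$, define a maneuver as follows.

1. Form the cage $B(y,r)$ and shrink it to radius $R_0L$ at the largest speed allowed by Lemma 8.
2. Carry it to $z$ along a shortest segment, again at the largest allowed speed.
3. Pause until time $T$.

Lemma 8 applies because $LV\ge cL/r^{d-1}\ge cL^{-1/5}$. In the first phase, the volume decreases at rate $(1-2\eta)\Lambda_0\lambda>H'$. The second phase lasts $O(L^{d-1})=o(r^d)$. So both fit into time $T$.

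We claim that, uniformly in $y$ and $z$,
$$\int\big\|A\delta_x-\mathbf 1_{B(y,r)}(x)(\delta_z-\delta_y)\big\|_W\,dx=o(r^d).\tag{19}$$
For good paths starting in $B(y,r)$, $X_T$ is within $o(1)$ of $z$ and $W_T$ is within $o(1)$ of $y$. The surrounding shell of width $\ell^3(L+\sqrt T)=o(r)$ has volume $o(r^d)$.

For good paths starting beyond this shell, the drift in the first phase is negligible. During the second phase, $W$ moves by $O(L\sqrt\ell)$. So the drift remains negligible unless $W$ begins that phase within $L\ell^3$ of the segment. Brownian motion preserves Lebesgue measure, so the probability of this event, integrated over $x$, is $O((L\ell^3)^{d-1})=o(r^d)$. This proves (19).

Now let $\sigma=\sigma^\tau(t)$ and $p_\pm=(1+\tau)(\Delta\sigma)_\pm$, so that $\int p_+=\int p_-$. Choose $(y,z)$ with density
$$\frac{p_+(y)}{H'\sigma(y)}\cdot\frac{p_-(z)}{\int p_-},$$
and pause with the remaining probability. For small $\tau$, this density is bounded uniformly in $t$ and has mass $(1+\tau)H(\sigma)/H'<1$.

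Translation invariance and (19) give condition (a) of Lemma 4. They also give
$$T^{-1}\mathbb E\langle A\sigma,\phi\rangle\to\langle p_--p_+,\phi\rangle,$$
which is (b), by (7). Condition (c) follows from (3) and (18). Lemmas 4 and 3 conclude the proof. ∎

*Proof of Theorem 2, part 3.* Let $m=ML=C_2\ell$ and $\eta=1/4$. We construct pumps of arbitrarily large strength. We first choose a large constant $P\ge R_0$, and then choose $C_2$.

Let $n=\lceil m^{-1/2}/(PL)\rceil$, $r=nPL$ and $c_j=jPL\mathbf e_1$. In step $j=0,\dots,n-1$, a cage centered at $c_j$ shrinks from radius $(R_0+P)L$ to radius $R_0L$ at the largest allowed speed. Each step takes a time $t_*\le CP^2L^2/m$. Each new cage contains the preceding one, and Lemma 8 applies for large $C_2$. The total accumulated drift $Y$ satisfies $|Y|\le CMnt_*=o(1)$ surely.

*Displacements point forward.* Call a path *hit* if $|W_{jt_*}-c_j|\le L\ell^3$ for some $j$. With respect to $dx\,\mathbb P_x$, the hit paths have measure $O(nL^2\ell^6)=O(L\ell^6)$. For good paths that are not hit, $Y$ is negligible.

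For any good path, consider the first and last times at which $X$ is within $L\ell^3$ of the cage center, if there are any. The drift outside this time interval is negligible. During it, the center moves forward along $\mathbf e_1$, while $W$ moves by $O(\sqrt{\ell nt_*})=O(\sqrt L)$. Hence $Y=y\mathbf e_1+O(\sqrt L)$ for some $y\in[0,r]$. Let $q$ be the integral of $y$ over the good hit paths. Then
$$\int\mathbb E_xY\,dx=q\mathbf e_1+O(L^{3/2}\ell^6),\qquad\int\mathbb E_x|Y|\,dx=q+O(L^{3/2}\ell^6).\tag{20}$$

*Each step captures new followers.* Put $z_j=c_j+(R_0+P-2)L\mathbf e_1$, and consider the good paths with $|W_{jt_*}-z_j|\le L$. During step $j-i$, with $i\ge1$, the leaders are at distance at least $(iP-2-s_0)L$ from $z_j$. For large $C_2$, (4) keeps $W$ within $iL$ of $W_{jt_*}$ during that step.

As long as $|X-W|\le L$, the follower is therefore at distance at least $iPL/2$ from the leaders. The drift accumulated before time $jt_*$ is then at most
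$$CMt_*\sum_{i\ge1}e^{-iP/2}\le CP^2e^{-P/2}L<L.$$
By continuity, $|X-W|<L$ up to that time. The follower is thus in the cage when step $j$ begins.

These events are disjoint for different $j$, since $|z_j-z_{j-i}|=iPL>(i+2)L$. Each has measure $\pi L^2-O(L^4)$. For $j\le n/2$, the captured follower is carried at least $r/3$. Hence, with constants now depending on $P$,
$$q\ge cLr^2,\qquad\frac q{nt_*}\ge crm\to\infty.$$
In particular, the errors in (20) are $o(q)$.

Given $F>0$, append a pause so that the duration is $T=q/F$, which tends to $0$. Condition (P1) holds because $r\to0$, and (20) gives (P2). On good hit paths, $x$, $W_T$ and $Y$ are all $o(1)$. Therefore
$$\langle Ag,\phi\rangle=\int g(x)\,\mathbb E_x[\phi(W_T+Y)-\phi(W_T)]\,dx=q\,g(0)\partial_1\phi(0)+o(q),$$
which is (P3). Since $F$ is arbitrary, Corollary 1 makes the paths (7) trackable, and Lemma 3 applies. ∎

## IX. An application to swarms of finite size

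**Corollary 2.** Fix $L$. Suppose a periodic strategy of mass $M$ achieves (6) with strict inequality. Then (6) is also achieved, from every initial density, by:

1. a smooth, positive, time-periodic leader density of mass $M$ solving $\rho^L_t+\nabla\cdot(\rho^Lu)=0$ with $u$ smooth;
2. any number $N^L\ge1$ of point leaders of mass $M/N^L$, moving along Lipschitz periodic paths.

*Proof.* For part 1, mollify the strategy in space and time with a positive periodic kernel, and set $u=-\nabla\Delta^{-1}\rho^L_t/\rho^L$.

For part 2, divide the period into short intervals. On each one, approximate the time average of $\mu_t$ by finitely many atoms. Move all leaders together, holding them at each atom for a time proportional to its mass, and spend a vanishing fraction of the time in transit.

In both cases the drifts are uniformly bounded and converge weakly-$*$ to the original drift. By Lemma 2, the new strategies follow the original periodic solution over one period with vanishing error. Aronson's bounds give a common $\kappa$ in Lemma 1. So the attracting periodic solutions converge uniformly to the original one. ∎

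Consider the particle model of [1], with $N^F$ followers, $M=N^L/(N^L+N^F)$ and deterministic initial positions. Under the open-loop paths of part 2, the followers are independent and each has a law solving (5). Thus, for every measurable set $E$,
$$\limsup_{t\to\infty}\mathbb E\left|\frac{\#\{j:X^j_t\in E\}}{N^F}-\int_E\bar\rho\right|\le\frac\varepsilon2+\frac1{2\sqrt{N^F}}.$$

## X. Conclusions

For short-range repulsion, steady-state feasibility greatly overestimates the leader mass needed to hold a density within a small fixed $\mathcal L^1$ error. We found the correct order on the circle and in every dimension $d\ge3$, and the correct exponent in the plane.

We have not closed the logarithmic gap in the plane. The constructions use leader speeds that diverge as $L\to0$, and we have not estimated how small $L$ must be. The lower bounds concern the continuum equation, so they do not cover feedback on the individual positions of finitely many followers.

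## Appendix: Proof of Lemma 5

For a smooth $2\pi$-periodic function $Z$, put
$$\kappa(t)=\frac1{2\pi}\int_0^{2\pi}k_0\big(t,Z(s+t)-Z(s)\big)\,ds,\qquad\gamma_0=\int_0^\infty\kappa(t)\,dt.$$
The integral converges because $|\kappa(t)|\le C\min(t^{-1/2},t^{-3/2})$.

Take $Z(s)=a(\sin s+\sin2s)$. The increment $Z(s+t)-Z(s)$ has mean zero and third moment $a^3(3\sin t-\frac32\sin2t)$. It is bounded by $C|a|\min(1,t)$. Expanding the exponential in $k_0$ gives
$$\gamma_0=-\frac{3(\sqrt2-1)a^3}{16\sqrt\pi}\int_0^\infty\frac{t-\sin t}{t^{5/2}}\,dt+O(|a|^5).$$
Fix a small $a<0$, so that $\gamma_0>0$.

Let $P$ be a large integer. Values $N<P^3$ are handled by taking $z_j=0$ and enlarging $C$. Otherwise, let $n$ be the largest integer with $P^{2n+1}\le N$. With independent uniform phases $\varphi_p$, define the Weierstrass-type sum
$$z_j=\sum_{p=1}^nP^p\,Z(jP^{-2p}+\varphi_p).$$
Then $|z_j|\le C\sqrt N$. By stationarity and the bound $|k_0(l,\cdot)|\le C/l$,
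$$\mathbb E\,\frac1N\sum_{i<j}k_0(j-i,z_j-z_i)=\sum_{l=1}^{N-1}\mathbb E\,k_0(l,z_l-z_0)+O(1).$$

Consider the block of lags $P^{2p-1}\le l<P^{2p+1}$. The terms of index other than $p$ change $z_l-z_0$ by at most $C(P^{p-1}+lP^{-p-1})$. Since $|\partial_xk_0(l,\cdot)|\le Cl^{-3/2}$, their total effect on the block is $O(P^{-1/2})$. The term of index $p$ contributes
$$\sum_lP^{-2p}\kappa(lP^{-2p}),$$
which converges to $\int_{1/P}^P\kappa$ as $p\to\infty$.

Fix $P$ large. All but boundedly many blocks then contribute at least $\gamma_0/2$ each. The exceptional blocks, and the lags outside all blocks, contribute $O(1)$. The expectation is therefore at least $\gamma\log N-C$ with $\gamma=\gamma_0/(4\log P)$, and some choice of the phases attains this bound. ∎
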